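# Age of Information under Probabilistic Scheduling of Many Sources: Limit Distributions and Asymptotically Optimum Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a work-conserving, non-preemptive server that holds the freshest packet of each of $N$ Poisson sources and chooses among the waiting packets with probabilities proportional to fixed weights. Akar and Karasan obtained the distributions of Age of Information (AoI) and Peak AoI (PAoI) for two sources with exponential service. We allow general, source-dependent service times and let $N$ grow, with arrival rates of order $1/N$, mean service times bounded below and second moments bounded above.

At every load, AoI and PAoI are asymptotically sums of two and three independent exponential variables, whose means are determined by one scalar equation. For weights with bounded ratios this holds for every source, with relative Wasserstein error $O(N^{-1/2})$ when the load exceeds one by a fixed margin. For arbitrary weights it holds except for starved sources and a vanishing fraction of all sources.

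For sources of comparable importance, we give explicit weights that asymptotically minimize the weighted average AoI or PAoI over all weight vectors. In the same regime, the heavy-traffic square-root rule is asymptotically within factors $1.2775\ldots$ (AoI) and $1.5204\ldots$ (PAoI) of these optima. Both constants are sharp.

## 1 Introduction

A monitor that follows many remote processes through one server usually needs fresher information about some than about others. The server can provide this differentiation without reading timestamps. It keeps only the freshest packet of each source, which is called single-buffer per-source queueing (SBPSQ), and draws the next packet at random with unequal weights.

Akar and Karasan [1] analyzed this scheduler for two Poisson sources with exponential service. They derived the AoI and PAoI distributions and found the best weights by exhaustive search. They also obtained a square-root rule in heavy traffic and observed numerically that it works well at other loads. More sources and non-exponential service were left open. The difficulty is that work conservation couples all the buffers, so the state space grows exponentially with $N$.

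We treat large systems with arrival rates of order $1/N$ and uniform moment bounds on the service times, as specified in (A) below. The sources may all be different. Our contributions are the following.

- **Distributions.** We obtain closed-form AoI and PAoI distributions that are asymptotically exact at every load (Theorem 1). With bounded weight ratios they apply to every source. With arbitrary weights they apply outside the starved sources and $o(N)$ others.
- **Optimum weights.** For sources of comparable importance, we find asymptotically optimum weights for both metrics at every load (Theorem 2). The competing weight vectors are unrestricted.
- **The square-root rule.** Under the same assumptions, we determine its exact asymptotic worst-case loss (Theorem 3).

The closed forms are asymptotic in $N$. Exact transforms for finite $N$, of exponential size, are recorded in Section 3. Optimality always refers to the class of weighted probabilistic schedulers.

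Section 2 reviews related work and Section 3 presents the model. Section 4 derives the distributions, Section 5 treats the schedulers, and Section 6 gives an example. Section 7 concludes.

## 2 Related Work

### 2.1 Single-source Queueing Models

The average AoI of basic queues is derived in [2], and a waiting room with packet replacement is analyzed in [3]. The reference [4] expresses the AoI distribution through those of the system time and the PAoI.

### 2.2 Multi-source Queueing Models

The closest exact result after [1] is that of Gamgam and Akar [5]. It covers $N$ sources with exponential service under two symmetric SBPSQ policies, using matrices whose size grows at least exponentially in $N$. For probabilistic scheduling with packets always available, distributions are given in [6] and means for general service times in [7]. A mean-field analysis of AoI under CSMA appears in [8].

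Outside the AoI literature, Mitra and Weiss [9] give a fluid analysis of a closed network with discriminatory processor sharing. Scaling limits of overloaded random-order queues with reneging are studied in [10]. Both use a fixed number of classes, and both suggest a balance equation such as (2) below. We need steady-state estimates for individual sources that are uniform in the load and, for the optimization, in the weights.

### 2.3 Scheduling Algorithms for Random Arrivals

Kadota and Modiano [11] study a slotted randomized scheduler that wastes a slot when it draws an empty buffer. There the square-root rule is optimal for all arrival rates. Theorem 3 shows that this fails under work conservation. The throughput allocation in the AoI case of Theorem 2 appears in [11] as the solution of a lower-bound problem. Randomized scheduling of periodic sources is studied in [12].

## 3 Probabilistic Scheduling

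### 3.1 Definitions of AoI and PAoI

The AoI of source $i$ is the time since the generation of its latest delivered packet. Let $\Delta_i$ be its steady-state value, and let $\Phi_i$ be its value just before a typical source-$i$ delivery. For importance coefficients $\omega_j>0$ summing to one, put
$$W_{AoI}=\sum_j\omega_jE\Delta_j,\qquad W_{PAoI}=\sum_j\omega_jE\Phi_j .$$

### 3.2 System Model

Source $j$ generates packets as a Poisson process of rate $\lambda_j$. Its service times are copies of $S_j>0$, with mean $m_j$ and finite second moment. All arrival processes and service times are independent. The load is $\rho=\sum_j\lambda_jm_j$.

A packet that finds the server idle enters service. Otherwise it enters the buffer of its source and replaces any packet there. At a service completion, a full buffer $j$ is chosen with probability proportional to its weight $p_j>0$. For $N=2$ and exponential service, this is the system of [1].

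From any state, the system empties within $N+1$ services with positive probability. The number of services in a busy period therefore has a geometric tail, and the busy period has a finite second moment. We work with the stationary system. Its throughputs $\bar\theta_j$ satisfy
$$\sum_jm_j\bar\theta_j\le\min(\rho,1).\tag{1}$$

### 3.3 Queueing Model

Fix a source $i$ with arrival times $\dots<A_0\le0<A_1<\dots$, and let $I_n=A_n-A_{n-1}$. Let $D_n$ be the time from $A_n$ to the next start of a source-$i$ service, with $D_n=0$ if the server is idle. Under the Palm law, packet $0$ is a typical source-$i$ packet. The following representation uses standard arguments.

**Lemma 1.** *Let $S_i$ be an independent service time. Under the stationary law, $\Delta_i\overset d=A_1+D_1+S_i$. Under the Palm law,*
$$\Phi_i\overset d=(I_1+D_1+S_i\mid D_0<I_1),\qquad \bar\theta_i=\lambda_iEe^{-\lambda_iD_0}.$$

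*Proof.* The age at time $x$ is at most $x$ exactly when a packet generated after time $0$ has been delivered by time $x$. The first such delivery occurs at $A_1+D_1+S_i$.

Packet $0$ is served exactly when $D_0<I_1$. The delivery following its own then occurs at $A_1+D_1+S_i$. Further source-$i$ arrivals do not affect $D_0$, because the buffer is already full. Thus $D_0$ is independent of $I_1$, which gives the throughput. ∎

For fixed $N$, exact transforms follow from a routine embedded-chain computation, which is not needed later. At a service start, let the state $\alpha$ list the source served and the full buffers. Let $\boldsymbol\pi$ be the stationary row vector of this chain.

Let $T$ be the time to the next start, $\alpha'$ the state there, and $a$ the time since the latest source-$i$ arrival there. Let $O$ be the event that source $i$ has no arrival in $(0,T]$. For $s>0$, define matrices $\mathbf K,\mathbf K_0,\mathbf K_1$ with entries
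$$E_\alpha[e^{-sT};\alpha'],\qquad E_\alpha[e^{-sT};O,\alpha'],\qquad E_\alpha[e^{-sa};O^c,\alpha'].$$
The stationary vector $\mathbf u=(E[e^{-sa};\alpha'])_{\alpha'}$ solves $\mathbf u=\mathbf u\mathbf K_0+\boldsymbol\pi\mathbf K_1$. Let $\boldsymbol\Pi$ project onto the states serving $i$, and put $\psi=Ee^{-sS_i}/(\boldsymbol\pi\boldsymbol\Pi\mathbf1)$.

A peak is the value of $a$ at a source-$i$ start, plus the time to the next such start, plus a service time. Hence
$$Ee^{-s\Phi_i}=\psi\,\mathbf u\boldsymbol\Pi\mathbf K\big(\mathbf I-(\mathbf I-\boldsymbol\Pi)\mathbf K\big)^{-1}\boldsymbol\Pi\mathbf1 .$$
Integrating over AoI cycles as in [4] gives $Ee^{-s\Delta_i}=\bar\theta_i(\psi\,\mathbf u\boldsymbol\Pi\mathbf1-Ee^{-s\Phi_i})/s$, where $\bar\theta_i=\boldsymbol\pi\boldsymbol\Pi\mathbf1/E_{\boldsymbol\pi}T$. These formulas cover the case treated in [1], but they involve $N2^{N-1}$ states.

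## 4 Many-source Regime

### 4.1 Analytical Model

From now on we assume, for a constant $B\ge2$ and all $j$,
$$1/B\le N\lambda_j\le B,\qquad m_j\ge1/B,\qquad ES_j^2\le B.\tag{A}$$
Positive constants $c,C$ depend only on $B$, and $N$ is large in terms of $B$. All $o(\cdot)$ terms are uniform over the systems and weights under consideration.

For $h\ge0$, let
$$\theta_j(h)=\Big(\frac1{\lambda_j}+\frac h{p_j}\Big)^{-1},\qquad\sigma(h)=\sum_jm_j\theta_j(h).$$
Since $\sigma$ decreases strictly from $\rho$ to $0$, there is a unique $h^*\ge0$ with
$$\sigma(h^*)=\min(\rho,1).\tag{2}$$
Write $\theta_j^*=\theta_j(h^*)$. With independent unit exponentials $E_1,E_2,E_3$ and an independent $S_i$, define
$$\tilde\Delta_i(h)=\frac{E_1}{\lambda_i}+\frac{hE_2}{p_i}+S_i,\qquad\tilde\Phi_i(h)=\tilde\Delta_i(h)+\frac{hE_3}{p_i+\lambda_ih}.\tag{3}$$
Let $d$ be the Wasserstein distance, $d(U,U')=\sup|Ef(U)-Ef(U')|$ over 1-Lipschitz $f$. Put
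$$\mathcal E_i=d\big(\Delta_i,\tilde\Delta_i(h^*)\big)+d\big(\Phi_i,\tilde\Phi_i(h^*)\big).$$
This also bounds the errors in the mean ages, which are themselves at least $N/B$.

**Theorem 1.** *Assume (A).*

*(a) Let $\varepsilon>0$ and $N\ge N_0(B,\varepsilon)$. For arbitrary positive weights, there is a set of at most $\varepsilon N$ sources outside which $|\bar\theta_i-\theta_i^*|\le\varepsilon/N$, and $\mathcal E_i\le\varepsilon N$ whenever $\theta_i^*\ge\varepsilon/N$.*

*(b) If $\max_jp_j\le B\min_jp_j$, then $\max_i\mathcal E_i=o(N)$ at every load. If also $\rho\ge1+1/B$, then $\max_i\mathcal E_i\le C\sqrt N$.*

The sources with $\theta_i^*<\varepsilon/N$ are those we call starved. The rest of this section proves the theorem.

### 4.2 A Virtual Clock

We use a virtual time in the spirit of fair queueing [13]. Fix $h>0$ and set
$$r_j=p_j/h,\quad\kappa_j=\lambda_j+r_j,\quad q_j=\lambda_j/\kappa_j,\quad\theta_j=\theta_j(h)=r_jq_j=\lambda_j(1-q_j).$$

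Give each busy period a virtual clock $v$ starting at $0$. Source $j$ is polled at the points of an independent Poisson process of rate $r_j$ in virtual time. During a service, real time $t$ runs and $v$ stands still. After a service, $t$ stands still and $v$ runs until a poll finds a full buffer, whose packet is then served. This reproduces the scheduler exactly.

The first service is placed at $v=0$. After the last one, at $v=v^*$, the virtual clock runs forever. Let $\tau$ be the measure on $[0,\infty)$ with an atom at each service, equal to its duration.

For a quantity attached to a busy period, $\langle\cdot\rangle$ denotes its long-run sum per unit of real time. Put $\|f\|^2=\langle\int_0^\infty f^2\,dv\rangle$.

Let $x_j$ indicate that buffer $j$ is full. It starts at $0$, and
$$dx_j=\lambda_j(1-x_j)\,dt-r_jx_j\,dv+dM_j,\qquad\tau(dv)=P\,dv+dM_0,\tag{4}$$
where $P=\sum_jm_jr_jx_j$. The $M_j$ are square-integrable martingales in the parameter $t+v$, with each service time revealed when it starts. We count the first service as an initial jump of $M_0$. By (1), their sums of squared jumps satisfy
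$$\langle[M_0]\rangle=\sum_j\bar\theta_jES_j^2\le B^2,\qquad\langle[M_j]\rangle\le2\bar\theta_j\quad(j\ge1).$$
All convolutions below are in virtual time. For a deterministic kernel $\varphi$, the Itô isometry and Fubini's theorem give
$$\|\varphi*dM_j\|^2=\langle[M_j]\rangle\int\varphi^2.\tag{5}$$
Such terms are orthogonal for different $j\ge1$, since $M_1,\dots,M_N$ have no common jumps.

**Tagged packets.** Suppose packet $n$ of source $i$ arrives at virtual time $v_n$. Let $\zeta_n$ be the virtual time from then to the next poll of $i$. If the packet opens a busy period, let $\zeta_n$ instead be an independent variable with the same law. In both cases $\zeta_n$ is exponential with rate $r_i$ and independent of the past.

Lemma 1 involves both a typical packet and the first packet after time $0$. Write $E^b[f]$ for the long-run sum of $b_nf_n$ per unit time. The choice $b_n=1/\lambda_i$ gives the typical packet. By Palm inversion, $b_n=I_n$ gives the first packet after $0$. Statements about $E^b$ refer to both choices. Define
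$$\delta_i=\max_bE^b|D-\zeta|.$$

**Lemma 2.** *For each $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $B$ and $\varepsilon$, such that $\theta_i\ge\varepsilon/N$ and $\delta_i\le c_\varepsilon N$ imply*
$$\mathcal E_i\le C_\varepsilon\delta_i+3|h-h^*|/p_i .$$

*Proof.* Under the stationary law, $A_1+\zeta_1+S_i$ is distributed as $\tilde\Delta_i(h)$. Lemma 1 gives $d(\Delta_i,\tilde\Delta_i(h))\le\delta_i$.

Under the Palm law, let $H=\{D_0<I_1\}$ and $H'=\{\zeta_0<I_1\}$. Let $\zeta'$ equal $\zeta_1$ on $H$ and an independent copy off $H$. Then $\zeta'$ is independent of $(D_0,\zeta_0,I_1)$, and $(I_1+\zeta'+S_i\mid H')$ is distributed as $\tilde\Phi_i(h)$.

Since $I_1$ is exponential and independent of $(D_0,\zeta_0)$, we have $\Pr(H\triangle H')\le\lambda_i\delta_i$ and $E[I_1;H\triangle H']\le\delta_i$. For 1-Lipschitz $f$ with $f(0)=0$, it follows that
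$$\big|E[f(I_1+D_1);H]-E[f(I_1+\zeta');H']\big|\le(2+\lambda_i/r_i)\delta_i .$$
Here $\Pr(H')=\theta_i/\lambda_i\ge\varepsilon/B$, $\lambda_i/r_i\le B/\varepsilon$, and $E[I_1+\zeta'\mid H']\le2N/\varepsilon$. Dividing by the respective probabilities gives $d(\Phi_i,\tilde\Phi_i(h))\le C_\varepsilon\delta_i$.

Finally, replacing $h$ by $h^*$ changes each coefficient in (3) by at most $|h-h^*|/p_i$. ∎

Let $Z(v)=\sum_nb_n\mathbf 1\{v_n<v\le v_n+\zeta_n\}$, summed over the source-$i$ packets of the busy period other than an opening packet. For an adapted process $f\ge0$ with left limits, and with opening packets contributing zero,
$$E^b\!\int_{v_n}^{v_n+\zeta_n}\!f\,dv=\Big\langle\int Zf\,dv\Big\rangle,\qquad E^bf\big((v_n+\zeta_n)-\big)=r_i\Big\langle\int Zf\,dv\Big\rangle.\tag{6}$$
The second identity holds because polls of $i$ have rate $r_i$. Let $R$ be the residual service time seen by the tagged packet.

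**Lemma 3.** *We have $E^bR\le C$ and*
$$E^bD\le C+\sum_j\frac{m_jr_j}{r_i},\qquad\|Z\|^2\le\frac2{r_i}\Big(\frac1{\lambda_i}+E^bD\Big).$$

*Proof.* The stationary residual service time has mean $\frac12\sum_j\bar\theta_jES_j^2\le C$. By PASTA this covers the typical packet.

The first packet after $0$ sees at most the residual at time $0$, or the duration of a service that starts in $(0,A_1)$ and contains a source-$i$ arrival. Each service starting in $(0,A_1)$ contributes at most $\lambda_iB$ in conditional mean. The mean number of these services is at most $N+\sum_j\lambda_j/\lambda_i\le CN$. Thus $E^bR\le C$.

The bound on $E^bD$ follows because $j$ is polled $r_j/r_i$ times on average before $i$.

Next, $r_i\|Z\|^2$ is the long-run sum of $Z^2$ over polls of $i$. Expanding the square bounds it by $E^b[b_n+2\sum b_{n'}]$, where $n'$ runs over the arrivals in $(A_n,A_n+D_n)$. We have $E^bb_n\le2/\lambda_i$. The inner sum has conditional mean $D_n$ when $b_n=1/\lambda_i$, and is at most $D_n$ when $b_n=I_n$. ∎

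**Buffer fluctuations.** Let $\hat x_j$ start at $0$ and solve
$$d\hat x_j=\lambda_j(1-\hat x_j)\,dt-r_j\hat x_j\,dv$$
along the actual clocks. Then $\xi_j=x_j-\hat x_j$ satisfies $d\xi_j=-\xi_j(\lambda_j\,dt+r_j\,dv)+dM_j$. The $\xi_j$ are dependent through the clocks. We control them with a quadratic form that decreases whichever clock is running.

**Lemma 4.** *For a set $J$ of sources, $X=\sum_{j\in J}m_jr_j\xi_j$ satisfies $\|X\|^2\le(C/N)\max_{j\in J}r_j/\lambda_j$.*

*Proof.* Put $\Lambda=B/N$ and, for $j,l\in J$,
$$Q_{jl}=\frac{m_jr_jm_lr_l}{r_j+r_l}\,\Gamma_{jl},\qquad\Gamma_{jl}=\frac{(\lambda_j+\Lambda)(\lambda_l+\Lambda)}{2\Lambda(\lambda_j+\lambda_l)}=1+\frac{(\lambda_j-\Lambda)(\lambda_l-\Lambda)}{2\Lambda(\lambda_j+\lambda_l)}.$$
Matrices $(1/(a_j+a_l))$ with $a_j>0$ are positive semidefinite, as are their entrywise products. The first form of $\Gamma$ shows that $Q$ and $((\lambda_j+\lambda_l)Q_{jl})$ are positive semidefinite. The second gives $\sum_{j,l}(r_j+r_l)Q_{jl}\xi_j\xi_l\ge X^2$. Consequently
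$$d(\xi^TQ\xi)\le-X^2\,dv+\sum_jQ_{jj}\,d[M_j]+d(\text{martingale}).$$
The form starts at zero and stays nonnegative, so $\|X\|^2\le2\sum_j\bar\theta_jQ_{jj}$. Now use $Q_{jj}\le m_j^2r_j\Lambda/(2\lambda_j)$ and (1). ∎

### 4.3 Arbitrary Weights

Put $\eta=N^{-1/5}$ and define $h^+>h^*$ by
$$\sigma(h^+)=(1-2\eta)\min(\rho,1).$$
In this subsection $h=h^+$. We first show that real waits can hardly exceed virtual waits. The capacity constraint (1) then gives the reverse inequality for most sources.

**Lemma 5.** *For arbitrary weights and every source $i$, $E^b(D-\zeta)^+\le C\eta/\theta_i$.*

*Proof.* Let $e_\kappa(v)=\kappa e^{-\kappa v}$ for $v\ge0$, and let $g_\kappa=e_\kappa*\tau$. Take $J=\{j:\eta r_j<\lambda_j\}$, with $X$ as in Lemma 4.

*Step 1: a linear bound on $P$.* For $j\in J$, the process $u=-\log(1-\hat x_j)$ satisfies $du=\lambda_j\,dt-r_j(e^u-1)\,dv$. Put $u_*=-\log(1-q_j)$ and $w=u-u_*+q_j$.

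The tangent at $u_*$ gives $r_j(e^u-1)\ge\kappa_jw$, so $dw\le\lambda_j\,dt-\kappa_jw\,dv$. Since $w$ starts at $q_j-u_*\le0$, we get $w\le q_jg_{\kappa_j}$. Concavity of $1-e^{-u}$ gives $\hat x_j\le q_j+(1-q_j)(w-q_j)$. Hence
$$r_j\hat x_j\le\theta_j\big(q_j+(1-q_j)g_{\kappa_j}\big).$$

For $j\notin J$, replacing $1-x_j$ by $1$ in (4) gives $r_jx_j\le\lambda_jg_{r_j}+e_{r_j}*dM_j$. Summing over all sources,
$$P\le\gamma+k*\tau+X+\sum_{j\notin J}m_j\,e_{r_j}*dM_j,$$
where
$$\gamma=\sum_{j\in J}m_j\theta_jq_j,\qquad k=\sum_{j\in J}m_j\theta_j(1-q_j)e_{\kappa_j}+\sum_{j\notin J}m_j\lambda_je_{r_j}.$$
Outside $J$ we have $\lambda_j\le(1+\eta)\theta_j$. Therefore $\gamma+\int k\le(1+\eta)\sigma(h^+)\le1-\eta$.

*Step 2: the speed of real time.* Take $\kappa=r_i+1/(\eta N)$, $g=g_\kappa$ and $G=(g-1)^+$. By (4) and Step 1, $g\le\gamma+k*g+\Xi$, where
$$\Xi=e_\kappa*X+e_\kappa*dM_0+\sum_{j\notin J}m_j(e_\kappa*e_{r_j})*dM_j .$$
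Since $\int(e_\kappa*e_{r_j})^2\le\int e_\kappa^2=\kappa/2$, Lemma 4 and (5) give $\|\Xi\|^2\le C/(\eta N)+C\kappa\le C\kappa$.

Using $g\le1+G$, we obtain $G\le k*G+|\Xi|$. The norm $\|G\|$ is finite because the busy period has a finite second moment. Young's inequality gives $\|G\|\le(1-\eta)\|G\|+\|\Xi\|$, so
$$\|G\|\le C\sqrt\kappa/\eta .$$

*Step 3: the wait.* An opening packet has $D_n=0$. For any other packet, $D_n\le\tau[v_n,v_n+\zeta_n)$. From $dg=\kappa\,\tau(dv)-\kappa g\,dv$ and $g\ge0$,
$$D_n\le\zeta_n+\int_{v_n}^{v_n+\zeta_n}G\,dv+\frac{1+G((v_n+\zeta_n)-)}\kappa .$$
Let $a=E^b(D-\zeta)^+$, which is finite by Lemma 3, and let $y=1/\theta_i\ge N/B$. By (6), $a\le\eta N+2\|Z\|\,\|G\|$. Lemma 3 gives $\|Z\|^2\le2(y+a)/r_i$, and $\kappa/r_i\le Cy/(\eta N)$. Thus
$$a\le B\eta y+C(\eta^3N)^{-1/2}\sqrt{y(y+a)}\le C\eta(y+a).$$
For large $N$ this gives $a\le C\eta y$. ∎

**Proof of Theorem 1(a).** For a typical source-$j$ packet, let $U_j=e^{-\lambda_jD}-e^{-\lambda_j\zeta}$. Lemma 1 gives $\lambda_jEU_j=\bar\theta_j-\theta_j$. Hence $\sum_jm_j\lambda_jEU_j\le2\eta$ by (1).

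The negative part satisfies $U_j^-\le\min\{e^{-\lambda_j\zeta},\lambda_j(D-\zeta)^+\}$. By Lemma 5,
$$EU_j^-\le\min\{\theta_j/\lambda_j,\ C\eta\lambda_j/\theta_j\}\le C\sqrt\eta .$$
It follows that $\sum_jE|U_j|\le C\sqrt\eta\,N$. Also, $\sum_jm_j(\theta_j^*-\theta_j)\le2\eta$, and every term is nonnegative. By Markov's inequality, all but $C\eta^{1/4}N$ sources satisfy
$$E|U_i|\le\eta^{1/4},\qquad N(\theta_i^*-\theta_i)\le\eta^{1/4}.$$
For these sources $|\bar\theta_i-\theta_i^*|=o(1/N)$.

Suppose such a source has $\theta_i^*\ge\varepsilon/N$. Then $\theta_i\ge\varepsilon/(2N)$ and $(h^+-h^*)/p_i=1/\theta_i-1/\theta_i^*=o(N)$. For any $T>0$,
$$(\zeta-D)^+\le\lambda_i^{-1}e^{BT}|U_i|+\zeta\,\mathbf 1\{\zeta>TN\}.$$
By Cauchy–Schwarz, $E^b|U_i|\le(2E|U_i|)^{1/2}=o(1)$. The variable $\zeta$ is exponential with mean at most $2N/\varepsilon$. Letting $N$ and then $T$ grow gives $E^b(\zeta-D)^+=o(N)$. With Lemma 5 we obtain $\delta_i=o(N)$, and Lemma 2 finishes the proof. ∎

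### 4.4 Weights with Bounded Ratios

**Proof of Theorem 1(b).** First let $\rho\ge1+1/B$ and take $h=h^*$. Then
$$\sum_jm_jr_jq_j=1,\qquad\sum_jm_j\lambda_jq_j=\rho-1.$$
The first identity forces some $r_j\ge c/N$, and the second forces some $r_j\le C/N$. Since the weight ratios are bounded, $c\le Nr_j\le C$ and $q_j\ge c$ for all $j$.

*Step 1: the buffers are rarely near empty.* Observe $L=\sum_jm_jx_j$ at service completions. Suppose source $j$ is served next. Let $\Sigma$ be the sum of $m_l$ over the currently empty buffers that fill during that service. The next value of $L$ is at least $L+\Theta$, where $\Theta=\Sigma-m_j$.

Conditionally on the state and on $j$, we have $\Theta\ge-B$ and $E\Theta^2\le C$. Using $1-e^{-x}\ge x-x^2/2$, we also have
$$E\Theta\ge m_j(\rho-1-BL/N)-C/N .$$
This is at least $c$ when $L\le N/(2B^2)$. In those states, $Ee^{-\vartheta\Theta}\le1-c$ for a small constant $\vartheta>0$. Stationarity gives
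$$Ee^{-\vartheta L}\le(1-c)Ee^{-\vartheta L}+Ce^{-\vartheta N/(2B^2)},$$
and hence $\Pr\{L\le N/(4B^2)\}\le Ce^{-cN}$.

Completions occur at rate at most $B$, so busy periods occur at rate at most $Ce^{-cN}$. Between two services of a busy period, $P\ge cL/N$ and the mean virtual time is at most $CN$. For some constant $c_0>0$ it follows that
$$\Big\langle\int_0^{v^*}\mathbf 1\{P<c_0\}\,dv\Big\rangle\le Ce^{-cN}.\tag{7}$$

*Step 2: $P$ concentrates at $1$.* Put
$$z_j=\hat x_j-q_j,\qquad Y=\sum_jm_jr_jz_j,\qquad V=\sum_j\frac{m_jz_j^2}{2q_j}\le CN .$$
Take all sources in Lemma 4. Then $P-1=X+Y$ and $\|X\|^2\le C/N$.

We have $dz_j=\theta_j(dt-dv)-z_j(\lambda_j\,dt+r_j\,dv)$. Cauchy–Schwarz gives $\sum_jm_jr_jz_j^2/q_j\ge Y^2$. Since $\lambda_j\ge cr_j$,
$$dV\le(Y-cY^2)\,dt-(Y+Y^2)\,dv .$$
Moreover $|Y|\le C$, and $|dY/dt|\le C/N$ during a service. A service of length $S$ that starts at value $Y$ therefore increases $V$ by at most $(Y-cY^2)S+CS^2/N$.

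Sum over a busy period and average. The initial value of $V$ and the first service contribute at most $Ce^{-cN}$, by Step 1. Later services bring work at rate $P$ in virtual time. The final value of $V$ is nonnegative, and
$$(Y-cY^2)P-Y-Y^2=XY-cY^2P .$$
We conclude that
$$c\Big\langle\int_0^{v^*}Y^2P\,dv\Big\rangle\le\Big\langle\int_0^{v^*}XY\,dv\Big\rangle+\frac CN .$$
Let $\|\cdot\|_*$ be the norm restricted to $[0,v^*]$, which is finite for bounded processes. By (7), $\|Y\|_*^2\le C\|X\|\,\|Y\|_*+C/N$. Hence
$$\|P-1\|_*\le CN^{-1/2}.\tag{8}$$

*Step 3: the wait.* For a packet that does not open a busy period, (4) gives
$$D_n-\zeta_n=R+\int_{v_n}^{v_n+\zeta_n}(P-1)\,dv+\big(M_0(v_n+\zeta_n)-M_0(v_n)\big)-S_i,$$
where $S_i$ is the service started at $v_n+\zeta_n$. Lemma 3 gives $E^bR\le C$ and $\|Z\|\le CN$. By (6) and (8), the integral has mean absolute value at most $C\sqrt N$. The martingale increment has conditional second moment at most $\sum_jr_jES_j^2/r_i\le CN$.

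Opening packets have exponentially small probability under the Palm law, and hence under both laws by Cauchy–Schwarz. Thus $\delta_i\le C\sqrt N$, and Lemma 2 gives $\mathcal E_i\le C\sqrt N$.

*Step 4: the remaining loads.* Fix a small $\varepsilon>0$. If $\rho>1+\varepsilon$, apply the result just proved with $\max(B,1/\varepsilon)$ in place of $B$.

If $\rho\le1+\varepsilon$, take $h=h^+$. Then $\sum_jm_j\lambda_jq_j=\rho-\sigma(h^+)\le\varepsilon+2\eta$. Hence $1/r_j\le C(\varepsilon+\eta)N$ for some $j$, and therefore for all $j$. In particular $\theta_j\ge c/N$. Lemmas 5 and 2 give $\mathcal E_i\le C(\varepsilon+\eta)N$ for every $i$. Since $\varepsilon$ is arbitrary, $\max_i\mathcal E_i=o(N)$ uniformly in the load. ∎

## 5 Schedulers for Many Sources

### 5.1 Asymptotically Optimum Weights

We treat both metrics together. Let $\chi=0$ for AoI and $\chi=1$ for PAoI, and let $W(p)$ be the corresponding weighted average under weights $p$. By (3), the approximate mean age of source $j$ is $m_j+F_j(\theta_j^*)$, where
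$$F_j(\theta)=\frac1\theta+\chi\Big(\frac1{\lambda_j}-\frac\theta{\lambda_j^2}\Big).$$
Define
$$y_j=\max\Big\{\frac1{\lambda_j^2},\ \frac{\nu m_j}{\omega_j}-\frac\chi{\lambda_j^2}\Big\}^{1/2},\qquad W^*=\sum_j\omega_jF_j(1/y_j).$$
Here $\nu=0$ if $\rho\le1$. Otherwise $\nu>0$ solves $\sum_jm_j/y_j=1$.

**Theorem 2.** *Assume (A) and $1/B\le N\omega_j\le B$ for all $j$. For either metric and at every load,*
$$\inf_pW(p)=(1+o(1))W^*,$$
*where the infimum is over all positive weight vectors. The value $(1+o(1))W^*$ is attained by*
$$p_j=\Big(\frac{y_j}{1-2N^{-1/5}}-\frac1{\lambda_j}\Big)^{-1}.\tag{9}$$

*Proof.* We have $y_j^2\ge\nu m_j/(2\omega_j)$. The equation for $\nu$ then gives $\nu\le2(\sum_j\sqrt{m_j\omega_j})^2\le CN$, and so $y_j\le CN$.

Differentiation shows that $1/y_j$ minimizes the convex function $\omega_jF_j(\theta)+\nu m_j\theta$ on $(0,\lambda_j]$. Call the minimum $K_j$. Then $K_j\le C$ and $W^*=\sum_jK_j-\nu\ge N/B$.

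*Lower bound.* Take any $p$ and a small $\varepsilon$, and apply Theorem 1(a). Let $\bar a_j$ be the true mean age of source $j$ in the chosen metric. A non-exceptional source with $\theta_j^*\ge\varepsilon/N$ satisfies
$$\omega_j\bar a_j+\nu m_j\theta_j^*\ge K_j-B\varepsilon .$$
A non-exceptional source with $\theta_j^*<\varepsilon/N$ has $\bar\theta_j\le2\varepsilon/N$. The mean PAoI is at least the mean inter-delivery time $1/\bar\theta_j$, and by Jensen's inequality the mean AoI is at least half of it. Hence $\omega_j\bar a_j\ge1/(4B\varepsilon)\ge K_j$ for small $\varepsilon$.

The exceptional sources account for at most $C\varepsilon N$ of $\sum_jK_j$. Summing and using $\sum_jm_j\theta_j^*\le1$ gives $W(p)\ge W^*-C\varepsilon N$.

*Upper bound.* The weights (9) have $\theta_j(1)=(1-2\eta)/y_j$, so $h^+=1$ and $\theta_j^*\ge\theta_j(1)\ge c/N$. Lemma 5 gives $E^bD\le CN$ for every source. Since $Ee^{-\lambda_jD}\ge e^{-\lambda_jED}\ge c$, Lemma 1 yields $\bar a_j\le CN$ for both metrics.

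The exceptional sources in Theorem 1(a) therefore contribute at most $C\varepsilon N$. As $F_j$ is decreasing, every other source satisfies
$$\bar a_j\le m_j+F_j\big((1-2\eta)/y_j\big)+\varepsilon N\le F_j(1/y_j)+C(\varepsilon+\eta)N .$$
Thus $W(p)\le W^*+C(\varepsilon+\eta)N$, and $\varepsilon$ is arbitrary. ∎

The weights (9) depend on the arrival rates. Sources with $y_j=1/\lambda_j$ send packets rarely enough that they are given negligible waits, and the other sources share the remaining capacity.

### 5.2 The Square-root Rule

Let H1 denote the weights $p_j=\sqrt{\omega_j/m_j}$. For two sources, this is the heavy-traffic rule of [1] for PAoI, and also for AoI when the service rates are equal.

Let $\epsilon_\chi$ be the positive root $\epsilon$ of
$$\max_{u>0}\big\{u(1+u)(1-\epsilon u)+\chi u^2\big\}=\big(\sqrt\epsilon+\sqrt{1+\epsilon}\big)^2.\tag{10}$$
The left side decreases from $\infty$ to $0$ and the right side increases, so the root is unique. Maximizing the cubic gives $\epsilon_0=0.2775\ldots$ and $\epsilon_1=0.5204\ldots$.

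**Theorem 3.** *Under the assumptions of Theorem 2, at every load,*
$$W(\mathrm{H1})\le(1+\epsilon_\chi+o(1))\inf_pW(p).$$
*No smaller constant is valid for all $B$, even with identical service distributions and equal $\omega_j$.*

*Proof.* The H1 weights have bounded ratios. Theorem 1(b), with $B$ enlarged, gives $W(\mathrm{H1})=\sum_j\omega_jF_j(\theta_j^*)+o(N)$. If $\rho\le1$, the sum equals $W^*$. Assume $\rho>1$ and write $\epsilon=\epsilon_\chi$. Put
$$s_j=\sqrt{\nu m_j/\omega_j},\qquad\mu_j=\omega_js_j,\qquad\ell_j=\frac1{\lambda_js_j},\qquad t=\frac{h^*}{\sqrt\nu},$$
$$z(\ell)=\max\{\ell^2,1-\chi\ell^2\}^{1/2},\qquad\phi(\ell,w)=w+\chi(\ell-\ell^2/w).$$
Then $1/\theta_j^*=s_j(\ell_j+t)$ and $y_j=s_jz(\ell_j)$. The two costs to be compared are $\sum_j\mu_j\phi(\ell_j,\ell_j+t)$ and $W^*=\sum_j\mu_j\phi(\ell_j,z(\ell_j))$. Both allocations use the full capacity, so
$$\sum_j\frac{\mu_j}{\ell_j+t}=\sum_j\frac{\mu_j}{z(\ell_j)}.\tag{11}$$
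We have $t>0$, and (11) forces $t<1$ because $z(\ell)\le\max(\ell,1)$.

Let $\beta=t(1+\epsilon-t)/(1-t)$. By (11), it suffices to prove for all $\ell\ge0$ that
$$\phi(\ell,\ell+t)+\frac\beta{\ell+t}\le(1+\epsilon)\,\phi(\ell,z(\ell))+\frac\beta{z(\ell)}.\tag{12}$$
Equality holds at $\ell=0$.

For $\ell\ge\ell_0=(1+\chi)^{-1/2}$ we have $z(\ell)=\ell$. With $\ell=tu$, inequality (12) becomes
$$u(1+u)(1-\epsilon u)+\chi u^2\le\frac{1+\epsilon}t+\frac\epsilon{1-t}.\tag{13}$$
The minimum of the right side over $t$ is $(\sqrt\epsilon+\sqrt{1+\epsilon})^2$, so (13) follows from (10).

It remains to treat $0<\ell<\ell_0$. The left side of (12) equals
$$\ell+(1+\chi)t+\frac{\beta-\chi t^2}{\ell+t},$$
which is convex in $\ell$. If $\chi=0$, the right side is constant, and the endpoint inequalities suffice.

If $\chi=1$, then $z=\sqrt{1-\ell^2}$ and the right side is $(1+\epsilon)(\ell+2z)+(\beta-1-\epsilon)/z$. There are two cases.

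- If $\beta\le1+\epsilon$, the right side is concave, and the endpoints again suffice.
- If $\beta>1+\epsilon$, the right side is at least its value at $0$, because $\ell+2z\ge2$ and $z\le1$. The left side is at most its value at $0$ whenever $\beta/t\ge\ell+2t$. This holds because $\epsilon>1/2$ gives $\beta/t=1+\epsilon/(1-t)\ge1+2t$.

This proves (12), and Theorem 2 gives the stated bound.

For sharpness, choose $t$ and $u$ that give equality in (13). Then $\ell^*=tu$ is about $1.545$ for AoI and $1.381$ for PAoI. Both exceed $\ell_0$, so (12) is an equality at $0$ and at $\ell^*$.

Take $m_j=1$ and $\omega_j=1/N$. For small $\delta>0$, assign $\ell_j=\delta$ to a fraction $\alpha$ of the sources and $\ell_j=\ell^*$ to the rest, where
$$\alpha\Big(\frac1{\delta+t}-\frac1{z(\delta)}\Big)=(1-\alpha)\Big(\frac1{\ell^*}-\frac1{\ell^*+t}\Big).$$
Set $s=N(\alpha/z(\delta)+(1-\alpha)/\ell^*)$ and $\lambda_j=1/(s\ell_j)$. Up to the vanishing effect of rounding $\alpha N$, this system has $s_j=s$ and the chosen $t$. It satisfies the assumptions for some $B$ depending on $\delta$. Letting $N\to\infty$ and then $\delta\to0$, the ratio tends to $1+\epsilon$. ∎

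## 6 Numerical Example

Let all mean service times be one and all $\omega_j=1/N$. Give a quarter of the sources mean interarrival time $0.1N$ and the rest $1.1N$, so that $\rho\approx3.18$.

Under H1, equation (2) gives $h^*/p_j=0.4N$ for every source. For either metric, the optimum has $y_j\approx0.786N$ in the first group and $y_j=1.1N$ in the second. The table lists the limits as $N\to\infty$, evaluated from the formulas above.

| Scheduler | $W_{AoI}/N$ | $W_{PAoI}/N$ |
|---|---|---|
| H1 | 1.250 | 1.490 |
| Weights (9) | 1.021 | 1.043 |

The sources differ only in their arrival rates, yet H1 exceeds the optimum by about 22% in AoI and 43% in PAoI.

## 7 Conclusions

Under (A), one scalar equation determines the many-source AoI and PAoI distributions of work-conserving probabilistic scheduling, in the sense of Theorem 1. To leading order, the service distributions enter only through their means. For sources of comparable importance, this yields asymptotically optimum weights at every load and the exact worst-case loss of the square-root rule. We have not determined the best convergence rate, and systems in which a few sources carry a fixed share of the load lie outside our assumptions.
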